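\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Transaction Packaging Equilibria with\\ Class-Dependent Latencies and Mempools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miners in a high-throughput blockchain fill their blocks without seeing the most recent blocks, and lose the fee of any transaction that one of those blocks contains. Lu, Qi and Chen computed an equilibrium of this game for $m$ unit-size transactions in $O(m\log m)$ time, assuming that all miners have the same latency, capacity and mempool. We allow $n$ classes of miners, each with its own mining share, receiving latency and capacity. We also allow $g$ types of transactions, where the type determines which classes hold a transaction and how they weight its fee.

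For unit-size transactions, all equilibria have the same aggregate inclusion probabilities and payoffs. Given the whole instance, with prices and weights in logarithmic form, we compute an exact equilibrium deterministically in $O(m\log(2ng))+\poly(n,g)$ arithmetic operations. For $m\ge2n$, computing the aggregate probabilities requires $\Omega(m\log n)$ operations. Our bound is therefore optimal when $g$ is polynomial in $n$ and $n$ is at most a small power of $m$. When a transaction arrives or leaves, a compact description of the equilibrium can be recomputed in $\poly(n,g,\log m)$ operations. If latency may depend arbitrarily on both sender and receiver, the problem becomes PPAD-hard.
\end{abstract}

\section{Introduction}

This paper aims to solve the transaction packaging game exactly when miners differ from one another. In a high-throughput blockchain, several blocks are generated within one network delay. Miners who all choose the best-paying transactions duplicate each other's work, so they have an incentive to randomize.

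\citet{lu} model this situation with a continuum of identical miners, each competing against a Poisson number of unobserved blocks. Their main theorem gives a symmetric equilibrium in $O(m\log m)$ time for a mempool of $m$ unit-size transactions. They propose unequal latencies and incomplete mempools as directions for further work. We incorporate three sources of heterogeneity:
\begin{itemize}
\item \textbf{Latency and capacity.} There are $n$ classes of miners. Each class has its own delay in receiving blocks and its own block capacity.
\item \textbf{Mempools.} A transaction may be available to only some classes.
\item \textbf{Values.} Different classes may earn different multiples of a transaction's fee.
\end{itemize}
The last two features are recorded in the transaction's \emph{type}, of which there are $g$. Gas prices are arbitrary within a type. The original model is the case $n=g=1$.

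With identical miners, an equilibrium is determined by one threshold, which binary search can find. With several classes, the thresholds interact, and a miner's inclusion probability need not even increase with the gas price (Example~\ref{ex}). Nevertheless, for unit-size transactions we compute an exact equilibrium in
\[
O(m\log(2ng))+\poly(n,g)
\]
arithmetic operations. This is linear in $m$ for fixed $n$ and $g$. It stays within the original $O(m\log m)$ bound when $ng\le m^{c}$, for a small absolute constant $c>0$. If also $g\le n^{O(1)}$, we prove a matching lower bound. The additive polynomial has high degree, and we have not tried to reduce it.

The equilibrium is described by $2n$ numbers, which can be recomputed in $\poly(n,g,\log m)$ time after each insertion or deletion of a transaction. Both algorithms merge transactions into groups, solve the merged game, and split the groups on which merging may have caused an error. The main step is to show that every unsuccessful round splits one of a small set of groups determined by the true equilibrium.

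\subsection{Literature Review}

The first related strand concerns transaction selection in parallel blockchains. \citet{lsz} characterize a symmetric equilibrium for a general decreasing collision discount, and \citet{lu} give the algorithm discussed above. \citet{mr} express the symmetric equilibria of two fee rules as concave programs, and list heterogeneous latency as future work. \citet{saraf} approximate the unique symmetric equilibrium by bisection for a broad family of fee mechanisms. These equilibrium results concern identical miners with a shared mempool, and several cover fee rules that we do not treat. \citet{babel} study the geographic incentives that latency creates for proposers, which is a different game.

The second strand is quadratic optimization. We obtain a concave potential by taking logarithms and rescaling each class. Such rescaling is standard in multiclass traffic assignment \citep{yang}. Given the potential, linear time for one class follows from \citet{brucker}, and the flow algorithm of \citet{vegh} solves the general case in $O((nm)^4\log(2nm))$ operations. \citet{mt} solve related programs with a fixed number of coupling constraints in linear time, by a search whose constant grows at least exponentially in that number. Our contribution is the logarithmic cost per transaction, the matching lower bound, and the fast update.

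The third strand is adaptive aggregation. Solving an aggregated problem and splitting its inconsistent groups is the approach of \citet{song} and \citet{park}. We bound the number of rounds of such a scheme by an argument in the spirit of \citet{clarkson}, in whose linear programming algorithm every set of violated constraints meets an optimal basis. We build search trees lazily, as in \citet{kmr}.

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:solution} proves the main theorem. Section~\ref{sec:discuss} treats unequal sizes, pairwise latencies and base fees, with two proofs deferred to the appendices. Section~\ref{sec:conclusion} lists open questions.

\section{Framework}\label{sec:model}

\subsection{The Model}

\begin{define}
The game has the following ingredients.
\begin{itemize}
\item \textbf{Miners} form a continuum divided into classes $1,\dots,n$. Class $i$ has mining share $\mu_i>0$, latency $\lambda_i>0$ and integer block capacity $k_i\ge1$. We write $\mu(S)=\sum_{i\in S}\mu_i$.
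\item \textbf{Transactions} form the set $M=\{1,\dots,m\}$. Transaction $j$ has unit size, gas price $v_j>0$ and type $\tau(j)\in\{1,\dots,g\}$. Its log price is $a_j=\ln v_j$.
\item \textbf{Mempools} are determined by types. Type $\tau$ is held by a nonempty set $V_\tau$ of classes, so class $i$ can package the set $M_i=\{j:i\in V_{\tau(j)}\}$.
\item \textbf{Values} are given by weights $\rho_{i\tau}>0$. Transaction $j\in M_i$ is worth $\rho_{i\tau(j)}v_j$ to class $i$.
\end{itemize}
\end{define}

If all weights are $1$ and each class holds exactly the transactions older than its latency, then $g\le n$ types suffice. Arbitrary mempools and arbitrary positive additive values are covered by $g=m$. We discard classes with $M_i=\emptyset$ and replace $k_i$ by $\min(k_i,|M_i|)$. No proof requires the shares to sum to one.

\begin{assum}[Network latency]\label{as:latency}
A class-$i$ miner who generates a block competes with a $\mathrm{Poisson}(\lambda_i\mu_h)$ number of unobserved blocks from each class $h$, independently across classes. She is paid for a transaction exactly when none of these blocks contains it.
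\end{assum}

\begin{assum}[Information and computation]\label{as:comp}
The whole instance is given. Thus $M_i$ restricts what class $i$ can package, and we do not model beliefs about unknown bids. The input contains the numbers $a_j$ and $\ln\rho_{i\tau}$. Real numbers are handled only by $+,-,\times,\div$ and comparisons, each at unit cost.
\end{assum}

As in \citet{lu}, miners select their blocks at date $0$, and blocks are generated and paid at date $1$.

\subsection{Strategy Space}

A strategy $\sigma_i$ of class $i$ is a distribution over subsets of $M_i$ of size at most $k_i$. The miners of the class sample from it independently. Let $p_{ij}$ be the probability that the sample contains $j$, with $p_{ij}=0$ for $j\notin M_i$. The \emph{load} of $j$ is its aggregate inclusion probability
\[
P_j=\sum_i\mu_ip_{ij}.
\]

Every vector in $[0,1]^{M_i}$ with sum $k_i$ is the marginal vector of a strategy that can be sampled in $O(m)$ time. Place consecutive half-open intervals of lengths $p_{ij}$ on $[0,k_i)$, draw $\xi$ uniformly from $[0,1)$, and select the intervals containing $\xi,\xi+1,\dots,\xi+k_i-1$. This is systematic sampling \citep{madow}, and it is Lemma~3.1 of \citet{lu}.

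\subsection{Utility}

By Poisson thinning, the number of blocks that compete with a class-$i$ miner and contain $j$ is $\mathrm{Poisson}(\lambda_iP_j)$. A single miner does not affect the loads. If she uses marginals $p'$, her utility conditional on generating a block is
\[
U_i(p';P)=\sum_{j\in M_i}p'_j\,\rho_{i\tau(j)}v_j\,e^{-\lambda_iP_j}.
\]
All coefficients are positive, so every best response fills the block.

\section{Model solution}\label{sec:solution}

\begin{define}[Equilibrium]
Strategies $\sigma_1,\dots,\sigma_n$ with loads $P$ form an \emph{equilibrium} if each $\sigma_i$ maximizes $U_i(\cdot\,;P)$ among the strategies of class $i$.
\end{define}

\begin{theorem}[Main theorem]\label{thm:main}
Consider the game with unit-size transactions, under Assumptions~\ref{as:latency} and~\ref{as:comp}.
\begin{enumerate}
\item[(a)] An equilibrium exists. All equilibria have the same loads and give each class the same utility.
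\item[(b)] A deterministic algorithm finds an exact equilibrium in time $O(m\log(2ng))+\poly(n,g)$. Afterwards, any $p_{ij}$ or $P_j$ can be read in $O(1)$ time, and a block of any class can be sampled in $O(m)$ time.
\item[(c)] Under insertions and deletions of transactions, an exact equilibrium of the current game can be maintained in $\poly(n,g,\log m)$ time per update. It is stored as at most $2n$ numbers, from which any $p_{ij}$ can be computed in $\poly(n)$ time.
\item[(d)] For $m\ge2n\ge4$, every deterministic algorithm that outputs the equilibrium loads takes $\Omega(m\log n)$ time in the worst case. This holds even with one type and with all weights and capacities equal to $1$.
\end{enumerate}
\end{theorem}

The proof has four steps. Section~\ref{sec:price} attaches a unique vector of $2n$ numbers, the canonical price, to every instance. Section~\ref{sec:merge} shows when merging transactions preserves this price. Section~\ref{sec:find} derives the algorithms, and Section~\ref{sec:lower} proves the lower bound.

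\subsection{Mapping Prices to Marginal Probabilities}\label{sec:price}

Merging creates larger transactions, so we work with divisible items. An \emph{instance} $I$ has items $j$ with a size $s_j>0$, a type and a log price, and capacities $0<k_i\le\sum_{j\in M_i}s_j$. A profile $p$ is \emph{feasible} if $p_i\in[0,1]^{M_i}$ and $\sum_js_jp_{ij}=k_i$ for every $i$. Put
\[
c_{ij}=\frac{a_j+\ln\rho_{i\tau(j)}}{\lambda_i}.
\]
Class $i$ earns $\exp(\lambda_i(c_{ij}-P_j))$ per unit of capacity spent on $j$. Its best responses therefore fill the capacity in decreasing order of $c_{ij}-P_j$. Accordingly, a feasible $p$ is an \emph{equilibrium profile} if some \emph{threshold vector} $t\in\R^n$ satisfies, for all $i$ and $j\in M_i$,
\begin{equation}\label{eq:kkt}
p_{ij}>0\implies c_{ij}-t_i\ge P_j,\qquad
p_{ij}<1\implies c_{ij}-t_i\le P_j.
\end{equation}
For unit sizes, these profiles are exactly the marginals of the equilibria of the game.

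\begin{lemma}[Potential]\label{lem:potential}
The equilibrium profiles are the feasible maximizers of
\[
\Phi(p)=\sum_js_j\Big(\sum_{i\in V_{\tau(j)}}\mu_ic_{ij}p_{ij}-\tfrac12P_j^2\Big).
\]
They all have the same loads and the same set of threshold vectors. The greatest threshold vector is given by $\hat t_i=\min\{c_{ij}-P_j:p_{ij}>0\}$, for any equilibrium profile $p$.
\end{lemma}

\begin{proof}
The function $\Phi$ is concave, and $\partial\Phi/\partial p_{ij}=s_j\mu_i(c_{ij}-P_j)$. Hence \eqref{eq:kkt} is the Karush--Kuhn--Tucker (KKT) condition, with multiplier $\mu_it_i$ for the $i$th capacity constraint. If two maximizers had different loads, their midpoint would have a larger value. The set of KKT multipliers of a concave program is the same at every maximizer. Finally, the only upper bounds on $t_i$ in \eqref{eq:kkt} come from items with $p_{ij}>0$, and such an item exists because $k_i>0$.
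\end{proof}

The feasible set is nonempty and compact, and best-response utilities depend only on the loads. This proves Theorem~\ref{thm:main}(a).

\begin{example}\label{ex}
Two classes with shares $1/2$, capacities $2$ and latencies $\lambda_1=1$, $\lambda_2=4$ hold the same four transactions, with all weights $1$. The following profile satisfies \eqref{eq:kkt} with $t=(15/8,0)$.
\[
\begin{array}{c|c|cc|c|cc}
j&a_j&p_{1j}&p_{2j}&P_j&c_{1j}-P_j&c_{2j}-P_j\\\hline
1&4&1&1&1&3&0\\
2&5/2&1&1/4&5/8&15/8&0\\
3&1&0&1/2&1/4&3/4&0\\
4&1/2&0&1/4&1/8&3/8&0
\end{array}
\]
It is the only equilibrium profile, since the loads are unique and class $1$ has a unique best response. The slow class selects transaction $3$ more often than the better-paying transaction $2$.
\end{example}

Thresholds do not determine how tied classes share an item, so we add a second vector to break ties. A \emph{price} is a pair $\pi=(t,u)\in\R^n\times\R^n$. Write $\clip(x)=\min(\max(x,0),1)$.

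\begin{define}[Response]
Fix a price $\pi$, a type $\tau$ and a log price $a$. Class $i\in V_\tau$ has the \emph{score} $z_i=(a+\ln\rho_{i\tau})/\lambda_i-t_i$. A \emph{tier} is a maximal subset $J\subseteq V_\tau$ with a common score $z$. If $S$ is the set of classes with a higher score, the \emph{mass} of $J$ is
\[
W=\min\big(\max(z-\mu(S),0),\,\mu(J)\big).
\]
The \emph{response} $f=f(\tau,a;\pi)\in[0,1]^{V_\tau}$ is defined on each tier by $f_h=\clip(u_h-q)$, where $q$ solves $\sum_{h\in J}\mu_h\clip(u_h-q)=W$.
\end{define}

Such a $q$ exists by continuity. Every summand is nonincreasing in $q$, so all solutions give the same $f$. The sum is piecewise affine in $q$, so $f$ can be evaluated in $\poly(n)$ time.

\begin{lemma}[Characterization of the response]\label{lem:response}
The response is the only vector $x\in[0,1]^{V_\tau}$ that satisfies, with $P=\sum_i\mu_ix_i$:
\begin{enumerate}
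\item[(A)] $x_i>0$ implies $z_i\ge P$, and $x_i<1$ implies $z_i\le P$;
\item[(B)] there is a $q$ such that $x_i=\clip(u_i-q)$ whenever $z_i=P$.
\end{enumerate}
Moreover, a tier has $z=P$ if and only if $0\le z-\mu(S)\le\mu(J)$.
\end{lemma}

\begin{proof}
Call a tier full if all its coordinates are $1$, and empty if all are $0$. If a tier is nonempty under $f$, then $z>\mu(S)$, so every higher tier is full. In decreasing order of score, there are thus full tiers, then at most one partial tier, then empty tiers. The last nonempty tier, if any, has $P=\mu(S)+W\le z$. The first nonfull tier, if any, has $P=\mu(S)+W\ge z$. So $f$ satisfies (A), and it satisfies (B) by definition.

Conversely, let $x$ satisfy (A), and consider a tier. If $z>P$, this tier and all higher ones are full, so $z-\mu(S)>\mu(J)$. If $z<P$, this tier and all lower ones are empty, so $z-\mu(S)<0$. If $z=P$, higher tiers are full and lower tiers are empty, so $\sum_{h\in J}\mu_hx_h=z-\mu(S)\in[0,\mu(J)]$. In each case $\sum_{h\in J}\mu_hx_h=W$, and (B) then gives $x=f$. The three cases also prove the last statement.
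\end{proof}

A price \emph{clears} $I$ if the responses of its items form a feasible profile. By (A), that profile is then an equilibrium profile with threshold vector $t$.

\begin{define}[Canonical price]
A price $(t,u)$ is \emph{canonical} for $I$ if:
\begin{enumerate}
\item[(C1)] it clears $I$;
\item[(C2)] every class $i$ has an item whose response satisfies $f_i>0$ and $z_i=P$;
\item[(C3)] $u\le0$, and some neighborhood of $u$ contains no $u'\ne u$ such that $u\le u'\le0$ and $(t,u')$ clears $I$.
\end{enumerate}
\end{define}

We use the following theorem of \citet{vegh}. A minimum-cost flow problem with $E$ arcs, arc capacities, and arc costs $\alpha_ex^2+\beta_ex$ with $\alpha_e\ge0$ can be solved exactly with $O(E^4\log E)$ arithmetic operations and comparisons.

\begin{lemma}[Uniqueness of the canonical price]\label{lem:canonical}
Every instance has exactly one canonical price. For an instance with $m'$ items, it can be computed in $\poly(n,m')$ time.
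\end{lemma}

\begin{proof}
By Lemma~\ref{lem:potential}, a clearing price satisfies (C2) exactly when $t=\hat t$. Let $P$ be the equilibrium loads, and let $T_j=\{i\in V_{\tau(j)}:c_{ij}-\hat t_i=P_j\}$. The equilibrium profiles form a polytope $F$. It consists of the feasible profiles with loads $P$ whose coordinates with $i\notin T_j$ have the values $0$ or $1$ forced by \eqref{eq:kkt}.

Let $\hat p$ be the unique minimizer of $\frac12\sum_{i,j}s_j\mu_ip_{ij}^2$ over $F$. Use multipliers $\mu_iu_i$ for the capacity constraints and $-s_jq_j$ for the load constraints. The KKT conditions say that $p\in F$ equals $\hat p$ if and only if some $u,q$ satisfy
\begin{equation}\label{eq:tie}
p_{ij}=\clip(u_i-q_j)\qquad\text{for all }j\text{ and }i\in T_j.
\end{equation}
Let $Y\neq\emptyset$ be the set of $u$ for which $\hat p$ satisfies \eqref{eq:tie} with some $q$. If $u\in Y$, Lemma~\ref{lem:response} shows that $\hat p$ is the profile of responses to $(\hat t,u)$, so this price clears. Conversely, if $(\hat t,u)$ clears, its profile lies in $F$ and satisfies \eqref{eq:tie} by (B). That profile is then $\hat p$, so $u\in Y$.

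For $p=\hat p$, condition \eqref{eq:tie} says that $q_j\ge u_i-\hat p_{ij}$ when $\hat p_{ij}<1$, and $q_j\le u_i-\hat p_{ij}$ when $\hat p_{ij}>0$. Eliminating $q_j$ describes $Y$ by the inequalities
\[
u_i-u_h\le\hat p_{ij}-\hat p_{hj}\qquad(i,h\in T_j,\ \hat p_{ij}<1,\ \hat p_{hj}>0).
\]
A feasible system of difference constraints has a greatest nonpositive solution $\hat u$, which the Bellman--Ford algorithm finds. This vector satisfies (C3). Any other nonpositive $u\in Y$ violates (C3), because the segment from $u$ to $\hat u$ lies in $Y$. Hence $(\hat t,\hat u)$ is the only canonical price.

To compute it, regard $s_j\mu_ip_{ij}$ as a flow from class $i$, with supply $\mu_ik_i$, to item $j$. Give this arc capacity $s_j\mu_i$ and cost $-c_{ij}x$, and join $j$ to a sink by an arc of cost $x^2/(2s_j)$. The total cost is $-\Phi$, so V\'egh's algorithm yields $P$ and $\hat t$. Finding $\hat p$ is a second flow problem, on the arcs with $i\in T_j$, with costs $x^2/(2s_j\mu_i)$ and the supplies and demands prescribed by $F$.
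\end{proof}

\subsection{Merging Transactions}\label{sec:merge}

Fix a price $(t,u)$ and a type. The scores are increasing affine functions of $a$. There are at most $\binom n2$ values of $a$ at which two nonidentical score functions meet. They divide $\R$ into open intervals, on each of which the tiers and their order are constant. For each such interval, each of its tiers $J$ with higher set $S$, each $i\in J$ and each $\theta\in\{0,1\}$, take the unique $a\in\R$ satisfying
\begin{equation}\label{eq:break}
z_i(a)-\mu(S)=\sum_{h\in J}\mu_h\clip(u_h-u_i+\theta).
\end{equation}
We keep this solution even if it lies outside the interval. These solutions and the meeting points are the \emph{breakpoints} of the type. There are at most $\binom n2+2n\big(\binom n2+1\big)\le2n^3$ of them. For fixed $t$, each is a continuous function of $u$.

\begin{lemma}[Affine pieces]\label{lem:affine}
On an interval containing no breakpoint, the response is affine in $a$, and the set $\{i:z_i=P\}$ is constant.
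\end{lemma}

\begin{proof}
The tiers are constant on the interval. Fix a tier $J$. The path $q\mapsto(\clip(u_h-q))_{h\in J}$ is affine between consecutive points of the form $u_i-\theta$. The masses at these points are the right-hand sides of \eqref{eq:break}, and they include $0$ and $\mu(J)$. On our interval, $z(a)-\mu(S)$ equals none of these masses. So it stays below $0$, above $\mu(J)$, or strictly between two consecutive masses. In the first two cases, the response on $J$ is constant. In the third, it is affine in the mass and hence in $a$. By Lemma~\ref{lem:response}, $z=P$ holds exactly in the third case.
\end{proof}

A \emph{group} $G$ is a nonempty set of items of one type. Its \emph{range} is $[\min_{j\in G}a_j,\max_{j\in G}a_j]$. A price \emph{cuts} $G$ if this range has positive length and contains a breakpoint of that type. To \emph{merge} $G$ is to replace it by one item of the same type, with
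\[
s_G=\sum_{j\in G}s_j,\qquad a_G=\frac1{s_G}\sum_{j\in G}s_ja_j.
\]
For a family $\G$ of disjoint groups, $I/\G$ is the instance obtained by merging each of them. Other items and all capacities are unchanged.

\begin{lemma}[Merging]\label{lem:merge}
If $\pi$ cuts no group of $\G$, then $\pi$ is canonical for $I$ if and only if it is canonical for $I/\G$.
\end{lemma}

\begin{proof}
Let $\pi=(t,u)$. Ranges are closed and breakpoints are continuous in $u$, so $(t,u')$ cuts no group of $\G$ for all $u'$ near $u$. For these prices, Lemma~\ref{lem:affine} gives
\[
s_G\,f(\tau,a_G;t,u')=\sum_{j\in G}s_j\,f(\tau,a_j;t,u')
\]
for each $G\in\G$, where $\tau$ is its type. The identity is trivial if the range is a point. Thus (C1) and (C3) hold for $I$ exactly when they hold for $I/\G$. The identity also shows that $f_i$ is positive at $a_G$ exactly when it is positive at some member of $G$. Since $\{i:z_i=P\}$ is constant on the range, (C2) is preserved in both directions.
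\end{proof}

The next lemma drives the algorithm. A solution of the merged instance is either certified correct, or it cuts a group that the true solution also cuts.

\begin{lemma}[Progress]\label{lem:progress}
Let $\pi^*$ be canonical for $I$, and let $\pi$ be canonical for $I/\G$. If $\pi$ cuts no group of $\G$, then $\pi=\pi^*$. Otherwise, some group of $\G$ is cut by both $\pi$ and $\pi^*$.
\end{lemma}

\begin{proof}
Let $\mathcal C\subseteq\G$ consist of the groups cut by $\pi$, and consider the instance $I/\mathcal C$. We obtain $I/\G$ from it by merging groups that $\pi$ does not cut. By Lemma~\ref{lem:merge}, $\pi$ is canonical for $I/\mathcal C$.

Suppose that $\pi^*$ cuts no group of $\mathcal C$. By the same lemma, $\pi^*$ is also canonical for $I/\mathcal C$. Lemma~\ref{lem:canonical} gives $\pi=\pi^*$, and therefore $\mathcal C=\emptyset$. Both statements follow.
\end{proof}

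\subsection{Finding Equilibrium Strategies}\label{sec:find}

For each type that occurs, take a full binary tree whose leaves are the items of that type in order of log price. Identify a node with the group of its leaves. Disjoint nodes of one tree have ranges with disjoint interiors, so a point lies in at most two of those ranges that have positive length. Consequently, a price cuts at most
\[
B=4n^3g
\]
members of any family of disjoint nodes. In particular, it cuts at most $B$ nodes at each depth.

Choose integers $0=D_0<D_1<\dots<D_R$, with $D_R$ larger than the height of every tree. A node has \emph{level} $r$ if its depth lies in $[D_{r-1},D_r)$. Algorithm~\ref{alg} maintains a partition $\G$ of the items into nodes. It settles the deeper levels first, so that large groups are split rarely.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{a level $r$. The partition $\G$ is global and initially consists of the roots.}
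\If{$r=R+1$}{\KwRet{the canonical price of $I/\G$, computed by Lemma~\ref{lem:canonical}}\;}
\While{true}{
$\pi\gets\textsc{Refine}(r+1)$\;
\If{$\pi$ cuts no level-$r$ member of $\G$}{\KwRet{$\pi$}\;}
Replace every level-$r$ member of $\G$ cut by $\pi$ with its two children\;
}
\caption{$\textsc{Refine}(r)$}\label{alg}
\end{algorithm}

\begin{lemma}[Number of rounds]\label{lem:rounds}
$\textsc{Refine}(1)$ returns the canonical price of $I$. Over the whole execution, the loop at level $r$ makes at most $N_r=\prod_{l=1}^r(BD_l+1)$ iterations.
\end{lemma}

\begin{proof}
We prove by downward induction on $r$ that a call to $\textsc{Refine}(r)$ terminates and has two properties. It leaves the members of $\G$ of level below $r$ unchanged. It returns the canonical price of $I/\G$ for the final $\G$, and this price cuts no member of level at least $r$. Both properties are immediate for $r=R+1$. For $r\le R$, they follow from the induction hypothesis and the stopping rule, once we bound the number of iterations.

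Let $I'$ be obtained from $I$ by merging only the members of level below $r$. This instance and its canonical price $\pi'$ are fixed during the call. In an iteration that does not return, $\pi$ cuts a member of level $r$ and none of higher level. Apply Lemma~\ref{lem:progress} to $I'$ and the members of level at least $r$. It shows that one of the nodes split in this iteration is cut by $\pi'$. There are at most $BD_r$ nodes of level $r$ cut by $\pi'$, and no node is split twice. The call therefore makes at most $BD_r+1$ iterations.

Multiplying these bounds gives $N_r$. The price returned for $r=1$ cuts no member of $\G$, so it is canonical for $I$ by Lemma~\ref{lem:progress}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Logarithms in this proof have base $2$. We build the trees lazily. To split a node, divide its items at their median log price, breaking ties by index. Then compute the range, total size and size-weighted mean log price of each half. This takes time linear in the number of items \citep{blum}. The trees have height at most $\lceil\log m\rceil$, and a nonleaf node of depth $d$ has at most $2m/2^d$ items.

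Set $L=\lceil\log(2B)\rceil$ and $D_r=2^rL$ for $r\ge1$. Let $R\ge1$ be minimal with $D_R>\lceil\log m\rceil$. Since $\log(BD_l+1)\le L+l+\log L\le3lL$, we have
\[
N_r\le2^{3r^2L}.
\]

\emph{Cost of splitting.} Nodes of equal depth are disjoint, so all splits at levels $r\le10$ together cost $O(mD_{10})=O(mL)$. At a level $r\ge11$, there are at most $BN_r\le2^{4r^2L}$ splits, each costing $O(m2^{-2^{r-1}L})$. As $2^{r-1}-4r^2\ge r$, this level costs $O(m2^{-r})$. The total is $O(mL)=O(m\log(2ng))$.

\emph{Cost of the merged instances.} Lemma~\ref{lem:canonical} is used at most $N_R$ times, and always $|\G|\le g+B\sum_rN_r\le3BN_R$. These computations and all tests for cuts therefore cost at most $2^{CR^2L}$, for an absolute constant $C\ge1$. If $CR^2>2^{R-2}$, then $R$ is bounded by an absolute constant, and the cost is $2^{O(L)}=\poly(n,g)$. Otherwise $R\ge2$, and the minimality of $R$ gives
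\[
CR^2L\le D_{R-1}/2\le\lceil\log m\rceil/2.
\]
In that case the cost is $O(\sqrt m)$.

\emph{Output.} Sort the breakpoints of the final price for each type. Tabulate the response and its load at every breakpoint, and their affine formulas on the complementary intervals. This takes $\poly(n,g)$ time. Locate all transactions in the table by binary search, in $O(m\log(2n))$ total time. Each $p_{ij}$ and $P_j$ can then be read in constant time, and systematic sampling produces the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Keep the transactions of each type at the leaves of an AVL tree. Each node stores its range and the sums $\sum s_j$ and $\sum s_ja_j$. An update takes $O(\log(2m))$ time, and the sums at the roots give every $|M_i|$.

After the update, run Algorithm~\ref{alg} from the roots with $R=1$ and $D_1=O(\log(2m))$. A split now takes constant time. By Lemma~\ref{lem:rounds}, there are $O(B\log(2m))$ iterations, so $|\G|=O(B^2\log(2m))$ throughout. The total time is $\poly(n,g,\log m)$. The marginals are the responses to the returned price.
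\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $b=\lfloor m/n\rfloor\ge2$. All classes hold all transactions, with weights and capacities $1$. Set $\lambda_i=1/i$ and $\mu_i=b\eta i^2/2$, where $\eta>0$ makes the shares sum to one. Then $c_{ij}=ia_j$. Fix the log prices of the last $m-bn$ transactions at $0$.

Take any ordered partition $(C_1,\dots,C_n)$ of the other transactions into sets of size $b$. Consider the open set of inputs with
\[
a_j=\eta i+\delta_j,\qquad|\delta_j|<\frac{\eta}{8n}\qquad(j\in C_i).
\]
Let $\bar\delta_h$ be the mean of $\delta_j$ over $C_h$, and put $t_h=\eta h^2/2+h\bar\delta_h>0$. For $j\in C_i$,
\[
c_{hj}-t_h=\frac\eta2\big(i^2-(h-i)^2\big)+h(\delta_j-\bar\delta_h).
\]
The last term has absolute value below $\eta/4$. The expression is therefore largest at $h=i$, where it lies in $(0,\eta i^2)$.

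Set $p_{ij}=(c_{ij}-t_i)/\mu_i\in(0,2/b)$ for $j\in C_i$, and set all other marginals to zero. The marginals of each class sum to $1$, and \eqref{eq:kkt} holds. By part (a), the equilibrium loads are
\[
P_j=\frac{\eta i^2}{2}+i\Big(a_j-\frac1b\sum_{l\in C_i}a_l\Big)\qquad(j\in C_i).
\]
The coefficient of $a_j$ in $P_j$ is $i(1-1/b)$, which identifies $i$. Distinct partitions thus give distinct affine maps. There are at least $(n!)^b\ge n^{bn/2}\ge n^{m/4}$ partitions.

An algorithm with worst-case time $T$ unfolds into a decision tree with at most $3^T$ leaves, each of which outputs a fixed tuple of rational functions. For every partition, some leaf is reached on a subset of positive measure of its open set. The tuple at that leaf must then equal the corresponding affine map identically. Hence $3^T\ge n^{m/4}$.
\end{proof}

\section{Discussions}\label{sec:discuss}

\subsection{Applications and Extensions}

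Real transactions have unequal sizes and cannot be divided. For this case, Theorem~4.1 of \citet{lu} gives an equilibrium provided that certain marginals can be realized by feasible blocks. The following guarantee is approximate, but needs no such hypothesis. Its proof is in Appendix~\ref{app:sizes}.

\begin{theorem}[Unequal sizes]\label{thm:sizes}
Suppose that transaction $j$ has size $0<s_j\le s_{\max}<\min_ik_i$ and is worth $\rho_{i\tau(j)}s_jv_j$ to class $i$, whose blocks must have total size at most $k_i$. Within the time bound of Theorem~\ref{thm:main}(b), one can find strategies under which every class-$i$ miner earns at least $1-s_{\max}/k_i$ times her best-response utility. They never exceed the capacities and can be sampled in $O(m)$ time.
\end{theorem}

Assumption~\ref{as:latency} makes the expected number of hidden blocks a product of a receiver factor and a sender factor. Some restriction on latencies is necessary for a polynomial-time algorithm, unless all of PPAD is solvable in polynomial time. We prove this in Appendix~\ref{app:hard}.

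\begin{theorem}[Pairwise latencies]\label{thm:hard}
Replace the means $\lambda_i\mu_h$ in Assumption~\ref{as:latency} by arbitrary rational numbers $\Lambda_{ih}\ge0$. With the number of classes part of the input, finding an equilibrium is PPAD-hard. This holds even for two unit-size transactions held by all classes, with all weights and capacities equal to $1$.
\end{theorem}

\subsection{Base Fee}

\citet{lu} observe that their equilibrium produces a base fee without any change to the fee mechanism. In our setting there is one for each type. Given the canonical price $(t,u)$, define
\[
v_{\mathrm{low}}(\tau)=\min_{i\in V_\tau}\frac{e^{\lambda_it_i}}{\rho_{i\tau}},\qquad
v_{\mathrm{high}}(\tau)=\max_{i\in V_\tau}\frac{e^{\lambda_i(t_i+\mu(V_\tau))}}{\rho_{i\tau}}.
\]
A response is nonzero exactly when $\max_iz_i>0$. It is the all-ones vector exactly when $\min_iz_i\ge\mu(V_\tau)$. Since loads are unique, a transaction $j$ of type $\tau$ in the current mempool has the following properties in every equilibrium of the unit-size game:
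\begin{itemize}
\item it is packaged with positive probability if and only if $v_j>v_{\mathrm{low}}(\tau)$;
\item it is packaged with certainty by every class holding it if and only if $v_j\ge v_{\mathrm{high}}(\tau)$.
\end{itemize}
By Theorem~\ref{thm:main}(c), the logarithms of both quantities can be kept up to date without rescanning the mempool.

\section{Conclusion}\label{sec:conclusion}

For unit-size transactions, the packaging game has essentially unique and efficiently computable equilibria when miners differ in receiving latency, capacity, mempool and values. With polynomially many types per class and at most a small power of $m$ classes, computing the equilibrium loads takes $\Theta(m\log(2n))$ arithmetic operations.

Several questions remain. One is how far the additive polynomial can be reduced. Another concerns transactions whose size is comparable to a block, where Theorem~\ref{thm:sizes} is weak. Finally, our update algorithm solves the one-shot game for each successive mempool. It does not treat forward-looking miners or uncertainty about the bids that a miner has not received.

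\appendix
\section{Proof of Theorem~\ref{thm:sizes}}\label{app:sizes}

\begin{proof}
The computation of the canonical price in Theorem~\ref{thm:main}(b) works for arbitrary positive sizes. Apply it to the divisible instance with capacities
\[
k_i'=\min\Big(k_i-s_{\max},\sum_{j\in M_i}s_j\Big),
\]
and let $p$ be the resulting equilibrium profile.

Round $p_i$ by a weighted form of the pivotal method of \citet{deville}. While two coordinates $j,l$ are fractional, consider the line through them in direction $(1/s_j,-1/s_l)$. Move to one of the two endpoints of its intersection with $[0,1]^2$, choosing the probabilities so that the mean is preserved. Each step preserves the total size and makes at least one more coordinate integral. If one fractional coordinate remains, round it to $1$ with probability equal to its value, and to $0$ otherwise. This takes $O(m)$ time. The block has marginals $p_i$ and size at most $k_i'+s_{\max}\le k_i$.

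The loads are therefore those of $p$. At these loads, let $\varphi_i(x)$ be the greatest utility of a divisible class-$i$ block of size at most $x$. Class $i$ earns $\varphi_i(k_i')=\varphi_i(k_i-s_{\max})$, and no deviation earns more than $\varphi_i(k_i)$. Scaling down an optimal divisible block gives $\varphi_i(k_i-s_{\max})\ge(1-s_{\max}/k_i)\varphi_i(k_i)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We reduce from the threshold games of \citet{pp}. The input is a directed graph. For $x\in[0,1]^N$, where $N$ is the number of vertices, let $X_i$ be the sum of $x_h$ over the in-neighbors $h$ of $i$. The task is to find $x$ such that $X_i>1/2$ implies $x_i=0$, and $X_i<1/2$ implies $x_i=1$. This is PPAD-hard, even when the conditions are relaxed by a small additive constant \citep{pp,dfhm}.

Create one class for each vertex and an additional class $0$. There are two transactions, with $a_1=1$ and $a_2=0$. For a vertex $i$ of in-degree $d_i$, set $\Lambda_{i0}=d_i$, and set $\Lambda_{ih}=1$ for each in-neighbor $h$. All other entries are zero.

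In any equilibrium, class $0$ faces no competition and selects transaction $1$. Let $x_i$ be the probability that class $i$ selects transaction $1$. The logarithms of its payoffs from the two transactions are $1-d_i-X_i$ and $-(d_i-X_i)$. Their difference is $1-2X_i$, so $x$ solves the threshold game.
\end{proof}

\end{document}
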